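# Worst-case hardness of solving a nonseparable Stackelberg game from the followers' responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a splitting augmented Lagrangian method, a leader announces a multiplier and a profile of decisions, and each of $m$ followers solves a subproblem with the other decisions frozen. This paper asks whether such responses suffice to solve a nonseparable, strongly monotone, Lipschitz variational inequality with the constraint $\sum_iA_ix_i=b$ efficiently. Let $\nu_1\ge\dots\ge\nu_m$ be the nullities of the matrices $A_i$. We prove that every method which sees only the responses, randomized or not, needs $2^{\Omega(\nu_2^{1/4})}$ rounds to reach a fixed relative accuracy on some problem whose condition number $\kappa$ is polynomial in $\nu_2$. The difficulty is also computational. Even when polynomial-time programs for the responses are given, the task is as hard as the sink-of-verifiable-line problem, and hence as simple stochastic games and P-matrix linear complementarity. Conversely, if the followers have no private constraints and the penalty terms are well scaled, then $m(2\kappa)^{O(1+\nu_2+\dots+\nu_m)}$ rounds suffice, up to logarithmic factors.

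**Keywords:** Stackelberg game; variational inequality; nonseparable structure; parallel splitting method; best response; complexity

## 1 Introduction

We study the following structured variational inequality: find $x^*\in\Omega$ such that

$$f(x^*)^T(x-x^*)\ge0,\quad\forall x\in\Omega,\tag{1.1}$$

where

$$x=\begin{pmatrix}x_1\\ \vdots\\ x_m\end{pmatrix},\qquad f(x)=\begin{pmatrix}f_1(x)\\ \vdots\\ f_m(x)\end{pmatrix},\qquad \Omega=\Big\{x\ \Big|\ x_i\in\mathcal X_i,\ \sum_{i=1}^mA_ix_i=b\Big\},$$

and the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are closed and convex. The problem is *separable* if each $f_i$ depends on $x_i$ alone. Yan and Wen [1] read (1.1) as a Stackelberg game in which a leader sets the multiplier $\lambda$ of the linear constraint and follower $i$ chooses $x_i$. Given an announcement $(x,\lambda)$, the *response* of follower $i$ is the point $\tilde x_i\in\mathcal X_i$ satisfying

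$$(x_i'-\tilde x_i)^T\Big\{f_i(\tilde x_i,x_{-i})-A_i^T\Big[\lambda-H\Big(\sum_{j\ne i}A_jx_j+A_i\tilde x_i-b\Big)\Big]\Big\}\ge0,\quad\forall x_i'\in\mathcal X_i.\tag{1.2}$$

Here $H$ is symmetric positive definite and $x_{-i}$ collects the other decisions.

Two families of methods are built from (1.2). The alternating direction method [2] calls the followers in turn, and the parallel splitting method [3] calls them simultaneously. Their direct versions can diverge for $m\ge3$ [4, 5], so the responses are usually passed through a correction step. The method of [1] corrects only $\lambda$. It is analyzed for separable strongly monotone problems, but is tested on a traffic problem with coupled costs. Its authors close by asking for an extension to nonseparable problems.

Existing treatments of nonseparable problems either add gradient or proximal terms to (1.2) [6, 7] or restrict the coupling, for instance to a quadratic one [8]. Without the linear constraint, (1.2) is the best response of a game. Best-response iterations can fail in strongly monotone games [9], even in continuous time [10], and a correction by a second best response converges under an additional condition [11].

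These failures concern particular iterations. They leave open whether a better correction step solves every strongly monotone problem at a cost polynomial in the dimension and the condition number $\kappa$. The closest published lower bounds for arbitrary algorithms do not decide this. The bound of Hazan and Koren [12] for zero-sum matrix games with best-response oracles is polynomial in the dimension. The exponential bound of Hirsch, Papadimitriou and Vavasis [13] concerns fixed point problems without monotonicity. When $f$ itself can be evaluated, the projection method needs only $O(\kappa^2\log(1/\epsilon))$ steps in any dimension.

We show that no such correction step exists, and we identify the parameter responsible. Number the followers so that the nullities $\nu_i=\dim\ker A_i$ satisfy $\nu_1\ge\dots\ge\nu_m$. Thus $\nu_i$ counts the directions of follower $i$ on which the leader cannot put a price.

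- Every method that accesses $f$ only through (1.2) needs $2^{\Omega(\nu_2^{1/4})}$ rounds on some strongly monotone game with $\kappa$ polynomial in $\nu_2$ (Theorem 4.2).
- The task remains hard when polynomial-time programs for the responses are handed to the leader. The sink-of-verifiable-line problem [14] reduces to it (Theorem 4.4). Hence it has no polynomial-time algorithm under the cryptographic assumptions of [15], and it is at least as hard as the problems studied in [16].
- If $\mathcal X_i=\mathbb R^{n_i}$ and the penalty terms are well scaled, then $m(2\kappa)^{O(1+\nu_2+\dots+\nu_m)}$ rounds suffice, up to logarithmic factors (Theorem 5.2). In particular, unpriced directions of a single follower are harmless.

Several ingredients of the proofs are borrowed. We use a hidden path as in [13], an imitating player as in [17], the dyadic decomposition of partial sums as in [18], random hidden directions as in [19], and checkpoints related to the pebbling argument in [14]. Our path also resembles a sequence of nested Galerkin solutions of a nonsymmetric problem, a subject studied in [20]. The main step here is to fit an exponentially long, locally computable path into the responses of a strongly monotone game whose dimension and condition number are both polynomial.

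Section 2 fixes the model. Section 3 constructs the games, and Section 4 proves the two hardness results. Section 5 gives the splitting method and its convergence result. Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean norms and the corresponding operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m\ge2$ and $\mathcal X_i=\mathbb R^{n_i}$, so that (1.2) is an equation. Lower bounds for this case apply to any method designed for general $\mathcal X_i$. We write $Ax=\sum_iA_ix_i$. After a translation by a feasible point, we may assume $b=0$.

**Definition 2.1** A mapping $f$ is *$\mu$-strongly monotone* if $(x-x')^T(f(x)-f(x'))\ge\mu\|x-x'\|^2$ for all $x,x'$. For $\kappa\ge2$, the class $\mathcal P(\kappa,D)$ consists of the $1$-strongly monotone, $\kappa$-Lipschitz mappings for which the solution of (1.1) satisfies $\|x^*\|\le D$ and $\|f(x^*)\|\le\kappa D$. We call $f$ a *game* if $f_i=\nabla_{x_i}J_i$ for some costs $J_i$.

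**Definition 2.2** In one *round*, the leader announces any pair $(x,\lambda)$ and receives the exact responses (1.2) of all followers. A *splitting method* is a measurable, possibly randomized procedure that knows $A_1,\dots,A_m,H,\kappa,D$, performs adaptively chosen rounds, and outputs a point. It has no other access to $f$.

Memory and computation between rounds are unrestricted. The definition covers parallel sweeps, sequential sweeps ($m$ rounds each), and every correction computed from past announcements and responses. It does not cover evaluations of $f$ or proximal terms that act on $\ker A_i$.

**Definition 2.3** A *verifiable line* consists of an integer $N=2^h-1$, a bit string $w_0$, and Boolean circuits $S,V$. Put $w_{k+1}=S(k,w_k)$. It is promised that, for $0\le k\le N$, $V(k,w)=1$ if and only if $w=w_k$. The *sink-of-verifiable-line problem* asks for $w_N$.

A line of any length can be prolonged by staying at its sink. Hence this definition includes the formulation in [14], and we may assume that $h\ge4$ is a perfect square.

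We use three known facts.

**(F1)** (Kirszbraun [21]) A Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.

**(F2)** (Sudan [22]) Let $\mathbb F$ be a finite field. Given at most $M$ points of $\mathbb F^2$, all polynomials of degree at most $\ell$ whose graphs contain more than $2\sqrt{\ell M}$ of these points can be listed in time polynomial in $M$, $\ell$ and $|\mathbb F|$.

**(F3)** If $u\sim\mathcal N(0,I_d/d)$ and $0<t<1$, then $\Pr(|\|u\|^2-1|>t)\le2e^{-dt^2/8}$ and $\Pr(\|u\|>2)\le e^{-d/2}$. Among balls of a given radius, the one centered at $0$ has the largest probability.

## 3 Hard games

Fix integers $h\ge4$ and $d\ge1$. We call a quantity *moderate* if it is at most $(hd)^C$. Put

$$N=2^h-1,\qquad\delta=10^{-3},\qquad\theta=\frac{\delta}{2h^{3/2}},\qquad s=\lceil64/\theta^2\rceil .$$

Let $\mathcal D$ be the family of dyadic intervals $\{a2^l,\dots,(a+1)2^l-1\}\subset\{0,\dots,N\}$ with $0\le l<h$. Each $k$ lies in exactly $h$ of them. The binary expansion of $N-k$ partitions $\{k+1,\dots,N\}$ into a family $\mathcal D_k\subset\mathcal D$ of at most $h$ intervals.

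Let $c_I=1$ if $I$ is a singleton and $c_I=h^{-1/2}$ otherwise. Given *labels* $u_I\in\mathbb R^d$ for $I\in\mathcal D$, define

$$z_k=\sum_{I\ni k}c_Iu_I,\qquad g_k=\sum_{I\in\mathcal D_k}c_I^{-1}u_I,\qquad 0\le k\le N.$$

Note that $g_N=0$. If the labels were orthonormal, we would have

$$g_k^Tz_j=\mathbf 1_{j>k},\qquad\|z_k\|^2\le2,\qquad\|g_k\|\le h,\qquad\|z_j-z_k\|^2\ge2\quad(j\ne k).\tag{3.1}$$

Orthonormality requires $d\ge2^h$, so we ask only for an approximate version.

**Definition 3.1** The labels are *admissible* if the following hold.

(a) For all $I,j,k$, we have $\|u_I\|\le2$, $\|z_k\|\le2$, $\|g_k\|\le2h$ and $|g_k^Tz_j-\mathbf 1_{j>k}|\le\delta$. Moreover, $\|z_j-z_k\|\ge1$ for $j\ne k$.

(b) Every sum of $s$ labels with distinct indices has norm at most $2\sqrt s$.

**Construction 3.1** (The target mapping $T:\mathbb R^d\to\mathbb R^d$)

S0. Put $\bar z_k=(z_k+z_{k+1})/2$ for $k<N$, and $\bar z_N=z_N$.

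S1. Given $y$, put $\hat y=y$ if $\|y\|\le4$, and $\hat y=16y/\|y\|^2$ otherwise.

S2. For $\xi\in[\theta,2\theta]$, let $k(y,\xi)$ be the largest value of $\min I$ over all $I$ with $u_I^T\hat y>\xi$. Put $k(y,\xi)=0$ if there is no such $I$.

S3. Set
$$T(y)=\frac1\theta\int_\theta^{2\theta}\bar z_{k(y,\xi)}\,d\xi .$$

**Remark 3.1** The mapping finds the latest label visible in $y$ and advances one step along the path $z_0,z_1,\dots,z_N$. It ignores labels whose inner product with $\hat y$ is at most $\theta$. Nevertheless, we will see that $y-T(y)$ makes an acute angle with a strongly monotone mapping at every $y\ne z_N$.

**Lemma 3.1** *For admissible labels, $\|T\|\le2$ and $T$ has a moderate Lipschitz constant.*

*Proof* The first claim is clear. The mapping $y\mapsto\hat y$ is $1$-Lipschitz, and $\|\hat y\|\le4$. Fewer than $s$ labels satisfy $u_I^T\hat y>\theta$, since a sum of $s$ such labels would have norm greater than $s\theta/4\ge2\sqrt s$.

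If $k(y,\xi)\ne k(y',\xi)$, then $\xi$ lies between $u_I^T\hat y$ and $u_I^T\hat y'$ for one of at most $2s$ labels. These values of $\xi$ form a set of measure at most $4s\|y-y'\|$. Hence $\|T(y)-T(y')\|\le(16s/\theta)\|y-y'\|$. □

**Lemma 3.2** *For admissible labels, $T(z_N)=z_N$. Moreover, there is a smooth $\frac1{40}$-strongly monotone mapping $q:\mathbb R^d\to\mathbb R^d$ with $q(z_N)=0$ such that $\|Dq\|$ and $\|q\|\,\|D^2q\|$ have moderate bounds, and*

$$q(y)^T(y-T(y))\ge10^{-5}\|y-z_N\|^2,\quad\forall y\in\mathbb R^d.\tag{3.2}$$

*Proof* We first interpolate the values $-g_k$ at the points $z_k$. For $j\ne k$, admissibility gives

$$(g_j-g_k)^T(z_j-z_k)\le-1+4\delta\le-\tfrac1{20}\|z_j-z_k\|^2,\qquad\|g_j-g_k\|\le4h\|z_j-z_k\| .$$

Let $t=1/(320h^2)$. The mapping $z_k\mapsto z_k+tg_k$ has Lipschitz constant at most

$$(1-t/10+16h^2t^2)^{1/2}\le1-t/40 .$$

Let $E$ be its extension by (F1), and put $q_0(y)=(y-E(y))/t$. Then $q_0$ is $\frac1{40}$-strongly monotone and $L$-Lipschitz with $L=2/t$, and $q_0(z_k)=-g_k$.

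Convolve $q_0$ with the density of $\mathcal N(0,\rho^2I_d)$, where $\rho=\delta/(12L\sqrt d)$, and subtract the value of the convolution at $z_N$. The result $q_1$ is smooth, $\frac1{40}$-strongly monotone and $L$-Lipschitz. Since $q_0(z_N)=0$, it satisfies

$$q_1(z_N)=0,\qquad\|D^2q_1\|\le L/\rho,\qquad\|q_1-q_0\|\le2L\rho\sqrt d=\delta/6 .$$

Now let $\|y\|\le4$ and $k=k(y,\xi)$. Suppose that $k<N$, and let $j\in\{k,k+1\}$. Every $I\in\mathcal D_j$ has $\min I>k$, so $u_I^Ty\le2\theta$. Thus $g_j^Ty\le2\theta h^{3/2}=\delta$. Using $\|y-z_j\|\le6$ and the strong monotonicity of $q_0$, we get

$$q_1(y)^T(y-z_j)\ge-g_j^T(y-z_j)+\tfrac1{40}\|y-z_j\|^2-\delta\ge\tfrac1{40}\|y-z_j\|^2-3\delta .$$

Average over the two values of $j$. Since $\|z_k-z_{k+1}\|\ge1$,

$$q_1(y)^T(y-\bar z_k)\ge\tfrac1{160}-3\delta\ge3\delta\qquad(k<N).\tag{3.3}$$

If $k=N$, strong monotonicity gives $q_1(y)^T(y-\bar z_N)\ge\frac1{40}\|y-z_N\|^2$. Integrating over $\xi$ and using $\|y-z_N\|\le6$ proves (3.2) for $q_1$ on the ball $\|y\|\le4$. At $y=z_N$ the left side of (3.3) is zero. Therefore $k(z_N,\xi)=N$ for every $\xi$, and $T(z_N)=z_N$.

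It remains to modify $q_1$ for large $y$. Fix smooth functions $\omega,\zeta:\mathbb R\to[0,1]$ as follows. The function $\omega$ equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. The function $\zeta$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. Put

$$q_2(y)=\omega(\|y\|)q_1(y),\qquad q(y)=q_2(y)+M\zeta(\|y\|)y,$$

where $M=1+\sup\|q_2\|+\sup\|Dq_2\|$ is moderate.

The Jacobian of $\zeta(\|y\|)y$ is symmetric and at least $\zeta(\|y\|)I_d$. Hence the symmetric part of $Dq$ is at least $I_d/40$ both for $\|y\|\le4$ and for $\|y\|\ge4$. We have $q(z_N)=0$, and the derivative bounds hold because $D^2q=0$ for $\|y\|>5$.

For $\|y\|\le4$, the added term contributes $M\zeta(\|y\|)y^T(y-T(y))\ge0$ to (3.2). For $\|y\|\ge4$,

$$q(y)^T(y-T(y))\ge\tfrac12M\|y\|^2-\tfrac32M\|y\|\ge\tfrac18\|y\|^2\ge\tfrac1{18}\|y-z_N\|^2 .$$

This proves (3.2). □

The next theorem produces a game that takes its monotonicity from $q$ while its responses show only $T$.

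**Theorem 3.3** *There are moderate integers $\kappa$ and $1/\tau$, depending only on $h$ and $d$, with the following property. For all admissible labels, there is a $1$-strongly monotone, $\kappa$-Lipschitz game $f=(\nabla_xJ_1,\nabla_yJ_2)$ on $\mathbb R^d\times\mathbb R^d$ with $f(z_N,z_N)=0$ whose best responses are*

$$\tilde x=(1-\tau)y+\tau T(y),\qquad\tilde y=x.\tag{3.4}$$

*Proof* Put $v(y)=y-T(y)$. By Lemmas 3.1 and 3.2, there is a moderate integer $B$, independent of the labels, such that $q$ and $v$ are $B$-Lipschitz and

$$\|q\|\,\|D^2q\|\le B,\qquad\|v\|\le B\|q\|,\qquad q^Tv\ge\|q\|^2/B .$$

Let $\beta=1/(100B)$ and $\gamma=\beta/B$. Then

$$q^T(\beta v)\ge\gamma\|q\|^2,\qquad\|\beta v\|\le\|q\|/100 .\tag{3.5}$$

*An auxiliary function.* Choose a smooth convex $\varphi:\mathbb R\to\mathbb R$ with $\varphi=0$ on $(-\infty,\gamma/4]$, $\varphi'=1$ on $[\gamma/2,\infty)$ and $\varphi''\le C/\gamma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a constant $\Lambda\ge1$ and $a,p\in\mathbb R^d$, define $\psi(0,p)=0$ and

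$$\psi(a,p)=\|a\|^2\varphi\Big(\frac{a^Tp}{\|a\|^2}\Big)\cdot\chi\Big(\frac{\|p\|^2}{\Lambda^2\|a\|^2}\Big)\qquad(a\ne0).$$

This function is positively homogeneous of degree two, smooth away from $(0,0)$, and supported in $\|p\|\le2\Lambda\|a\|$.

On this support, the factor before the dot is convex in $p$, is at most $2\Lambda\|a\|^2$, and has $p$-gradient of norm at most $\|a\|$. The first and second $p$-derivatives of the other factor are bounded by $C/(\Lambda\|a\|)$ and $C/(\Lambda\|a\|)^2$. The product rule gives $\nabla_p^2\psi\succeq-(C/\Lambda)I_d$. We fix $\Lambda$ as an absolute constant so large that

$$\nabla^2_p\psi\succeq-\tfrac12I_d .\tag{3.6}$$

Differentiating at $\|a\|=1$ and using homogeneity, we also obtain $\|\nabla\psi\|\le C\|a\|$ and $\|\nabla^2\psi\|\le C/\gamma$.

Put $\Phi(y,p)=\psi(q(y),p)$. This function is continuously differentiable, and smooth except at $(z_N,0)$. Away from that point,

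$$\|\nabla^2\Phi\|\le CB^2/\gamma+C\|q\|\,\|D^2q\|\le B_1$$

for a moderate integer $B_1\ge2B$ that is independent of the labels.

*The costs.* Let $K=1000B_1^2$ and $\tau=\beta/K$. Define

$$J_2(x,y)=\frac K2\|y-x\|^2+\frac1K\Phi\big(y,K(y-x)\big),\qquad J_1(x,y)=J_2(x,y)+x^T\big(q(y)+\beta v(y)\big).$$

Then $f=\nabla J_2+(q(y)+\beta v(y),\,0)$, which has a moderate Lipschitz constant.

*Strong monotonicity.* Take two points with difference $(\Delta x,\Delta y)$, and put $e=\Delta y-\Delta x$. We bound $(\Delta x,\Delta y)^T\Delta f$ from below. The mapping $q+\beta v$ is $0.015$-strongly monotone and $B_1$-Lipschitz, so it contributes at least

$$0.015\|\Delta y\|^2-B_1\|\Delta y\|\|e\| .$$

Integrating the Hessian of $J_2$ along the segment and using (3.6), we see that $\nabla J_2$ contributes at least

$$\tfrac K2\|e\|^2-2B_1\|\Delta y\|\|e\|-\tfrac{B_1}K\|\Delta y\|^2 .$$

Since $3B_1\|\Delta y\|\|e\|\le0.005\|\Delta y\|^2+450B_1^2\|e\|^2$, the sum is at least

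$$0.009(\|\Delta y\|^2+\|e\|^2)\ge0.003(\|\Delta x\|^2+\|\Delta y\|^2).$$

*The responses.* We have $\nabla\psi(a,0)=0$ for every $a$, so $f_2(x,x)=0$. With $p=K(y-x)$,

$$f_1(x,y)=q(y)+\beta v(y)-p-\nabla_p\psi(q(y),p).$$

By (3.5), $\nabla_p\psi(q,\beta v)=q$. This also holds when $q=0$, since then $v=0$. Thus $f_1$ vanishes at $x=y-\tau v(y)$. Responses are unique by strong monotonicity, which proves (3.4). Since $v(z_N)=0$, we also get $f(z_N,z_N)=0$. Finally, multiplying both costs by $400$ makes $f$ $1$-strongly monotone and leaves the responses unchanged. □

## 4 Hardness results

We apply Theorem 3.3 twice. Random labels give a lower bound on the number of rounds, and algebraic labels give computational hardness.

**Lemma 4.1** *Let $d\ge C_0h^4$ for a sufficiently large absolute constant $C_0$. Independent labels $u_I\sim\mathcal N(0,I_d/d)$ are admissible with probability at least $0.99$.*

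*Proof* Let $U=\sum\alpha_Iu_I$ and $U'=\sum\alpha'_Iu_I$ have fixed coefficients. Polarization and (F3) give

$$\Pr\big(|U^TU'-\alpha^T\alpha'|>t\|\alpha\|\|\alpha'\|\big)\le4e^{-dt^2/8}.$$

Take $t=\delta/(2h)$, and apply this to the $O(4^h)$ inner products and squared norms in Definition 3.1(a). By (3.1), condition (a) fails with probability at most $C4^he^{-cd/h^2}$.

There are fewer than $2^{h+1}$ labels. By (F3), condition (b) fails with probability at most $2^{(h+1)s}e^{-d/2}$. Since $s=O(h^3)$, both bounds are small when $C_0$ is large. □

**Theorem 4.2** *There are absolute constants $c,C>0$ with the following property. Let $A_1,\dots,A_m$ and $H$ be arbitrary, with $\nu_2\ge C$, and let $\kappa\ge\nu_2^{\,C}$ and $D>0$. For every splitting method that uses at most $2^{c\nu_2^{1/4}}$ rounds, there is a game $f\in\mathcal P(\kappa,D)$ on which the output is farther than $D/6$ from $x^*$ with probability at least $0.9$.*

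*Proof* By scaling, we may take $D=3$. Let $d=\nu_2$ and $h=\lfloor(d/C_0)^{1/4}\rfloor$. It suffices to treat methods with $N-1=2^h-2$ rounds.

Identify a $d$-dimensional subspace of $\ker A_1$, and also $\ker A_2$, with $\mathbb R^d$. For admissible labels, let $f$ be the game of Theorem 3.3 on the product of these two subspaces, and the identity on its orthogonal complement. The solution $x^*$ has components $z_N,z_N$ in these subspaces and is zero elsewhere. Hence $\|x^*\|\le3$, $f(x^*)=0$ and $f\in\mathcal P(\kappa,3)$.

The term $A_i^T[\,\cdot\,]$ in (1.2) is orthogonal to $\ker A_i$. The components of the responses in the two subspaces are therefore given by (3.4), whatever $\lambda$ is. The other components do not depend on the labels. Thus round $t$ reveals only $T(y^t)$, where $y^t$ is the component of the announced $x_2$ in $\ker A_2$.

Draw the labels as in Lemma 4.1. Let $\mathcal F_k$ be the $\sigma$-field generated by the random seed of the method and the labels with $\min I\le k$. Define $T_k$ like $T$, but allow only these labels in step S2. Then $T_k$ is $\mathcal F_{k+1}$-measurable.

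Consider a simulated run in which round $t$ is answered with $T_{t-1}$ in place of $T$. By induction, its announcement $y^t$ is $\mathcal F_{t-1}$-measurable, and its output is $\mathcal F_{N-1}$-measurable. If $\min I\ge t$, then $u_I$ is independent of $y^t$. Since $\|\hat y^t\|\le4$,

$$\Pr(u_I^T\hat y^t>\theta)\le e^{-d\theta^2/32}.$$

There are at most $2^{2h+1}$ such pairs $(I,t)$, and $d\theta^2\ge C_0\delta^2h/4$. For large $C_0$, with probability at least $0.99$ none of these events occurs. In that case $T(y^t)=T_{t-1}(y^t)$ for all $t$, so the simulated run coincides with the true run.

Finally, $z_N-u_{\{N\}}$ is $\mathcal F_{N-1}$-measurable, while $u_{\{N\}}$ is independent of $\mathcal F_{N-1}$. By (F3), the component of the simulated output in $\ker A_2$ lies within $1/2$ of $z_N$ with probability at most $0.01$.

Hence, with probability at least $0.97$, the labels are admissible and the true output is farther than $1/2$ from $x^*$. Averaging over the labels yields one admissible family on which the method fails with probability at least $0.9$. □

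**Remark 4.1** The proof is unchanged if the leader varies $H$, quotes a different multiplier to each follower, or adds proximal terms that depend on $x_i$ only through $A_ix_i$.

Theorem 4.2 treats the responses as a black box. To deal with a leader who can inspect them, we need labels that can be recognized efficiently. We use the vectors of DeVore [23].

**Lemma 4.3** *Let $h\ge4$ be a perfect square and let $\ell\ge1$. There are a dimension $d$, polynomial in $h$ and $\ell$, and rational unit vectors $u(\sigma)\in\mathbb R^d$ for $\sigma\in\{0,1\}^\ell$, computable in polynomial time, such that:*

(a) *$0\le u(\sigma)^Tu(\sigma')\le1/s$ for $\sigma\ne\sigma'$;*

(b) *given a rational $y$ with $\|y\|\le4$, all $\sigma$ with $u(\sigma)^Ty>\theta$ can be listed in polynomial time.*

*Proof* Let $r$ be the least power of $4$ with $r\ge2^{20}\ell/\theta^6$, and let $\mathbb F$ be the field with $r$ elements. Put $d=r^2$ and index the coordinates by $\mathbb F^2$. Regard $\sigma$ as the coefficient list of a polynomial of degree less than $\ell$. Let $u(\sigma)$ equal $r^{-1/2}$ on the graph of this polynomial and $0$ elsewhere. Two distinct graphs share fewer than $\ell$ points, and $\ell/r\le1/s$. This proves (a).

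Call a coordinate of $y$ *heavy* if its absolute value is at least $\theta/(2\sqrt r)$. There are at most $M=64r/\theta^2$ heavy coordinates. The other coordinates contribute at most $\theta/2$ to $u(\sigma)^Ty$. If the graph of $\sigma$ contains $t$ heavy coordinates, these contribute at most $4\sqrt{t/r}$. Thus $u(\sigma)^Ty>\theta$ implies

$$t>r\theta^2/64\ge2\sqrt{\ell M}.$$

Apply (F2) to the heavy coordinates and test each polynomial returned. □

**Theorem 4.4** *To every verifiable line $\mathcal L$ one can associate a two-follower game $f\in\mathcal P(\kappa,3)$ on $\mathbb R^d\times\mathbb R^d$, with $A_1=A_2=0$, such that:*

(a) *$d$ and $\kappa$ are bounded by a polynomial in the size of $\mathcal L$;*

(b) *one fixed polynomial-time algorithm, given $\mathcal L$ and a rational announcement, computes both responses exactly;*

(c) *one fixed polynomial-time algorithm, given $\mathcal L$ and a rational point within $1/2$ of $x^*$, computes the sink $w_N$.*

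*Proof* For $0\le k\le N$, put $k_j=2^j\lfloor k/2^j\rfloor$ and define the record

$$R_k=(k,w_{k_0},w_{k_1},\dots,w_{k_{h-1}}).$$

From $R_k$ we can read off each $R_{k_l}$, because $(k_l)_j=k_{\max\{j,l\}}$. For $k<N$ we can compute $R_{k+1}$ with one call to $S$, because each $(k+1)_j$ equals $k_j$ or $k+1$.

For $I\in\mathcal D$ with $|I|=2^l$, encode the pair $(l,R_{\min I})$ as a string $\sigma_I$ of a fixed polynomial length $\ell$, and put $u_I=u(\sigma_I)$. We can decide in polynomial time whether a given string is one of the $\sigma_I$. Indeed, it suffices to check its format, that $l<h$, that $2^l$ divides $k$, and that $V$ accepts each of its $h$ entries at the corresponding index $k_j$. Furthermore, the intervals containing $k$ begin at the points $k_l$. Therefore $z_k$ and $\bar z_k$ are computable in polynomial time from $R_k$.

These labels are admissible. By Lemma 4.3(a), a sum of $s$ labels has squared norm at most $2s$. The coefficient vectors of $z_k$, $z_j-z_k$ and $g_k$ have $\ell_1$-norm at most $h^{3/2}$. So their inner products differ from those in the orthonormal case (3.1) by at most $h^3/s\le\delta$. Theorem 3.3 now provides the game and proves (a).

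For (b), it suffices by (3.4) to compute $T(y)$. Use Lemma 4.3(b) to list the strings with $u(\sigma)^T\hat y>\theta$, and discard those that are not among the $\sigma_I$. The remaining list determines the step function $k(y,\cdot)$, which has polynomially many breakpoints, all rational. Each nonzero value $k$ of this function comes with its record $R_k$, and $R_0$ is known. Hence the integral in S3 is a rational sum that can be evaluated exactly. The number $1/\tau$ can be taken to be a fixed polynomial in $hd$.

For (c), let $y$ be the second component of the given point. Then $\|y\|\le4$ and

$$u_{\{N\}}^Ty\ge u_{\{N\}}^Tz_N-\tfrac12\ge\tfrac12>\theta .$$

The same procedure therefore recovers $R_N$, which contains $w_N$. □

As in Theorem 4.2, this game can be placed inside any constraint system with $\nu_2\ge d$.

**Corollary 4.5** *Suppose that some algorithm, given the response programs of any game in Theorem 4.4, finds a point within $1/2$ of $x^*$ in time polynomial in $d$, $\kappa$ and the length of the programs. Then:*

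(a) *P-matrix linear complementarity problems, simple stochastic games, mean-payoff games and parity games can be solved in polynomial time;*

(b) *indistinguishability obfuscation and one-way permutations secure against polynomial-time adversaries do not both exist.*

*Proof* By Theorem 4.4, the algorithm solves the sink-of-verifiable-line problem in polynomial time. Garg, Pandey and Srinivasan [15], building on [14], prove that this is impossible if both primitives in (b) exist.

Fearnley, Gordon, Mehta and Savani [16] reduce the problems in (a) to the following promise problem. Successor and predecessor circuits describe a single path with a known start, and every other string is a self-loop. A further circuit gives an integer potential with values in $\{0,\dots,N\}$, which is zero at the start and strictly increases along the path. The task is to find the end of the path.

Let $w_k$ be the last vertex of the path with potential at most $k$. A string equals $w_k$ exactly when it lies on the path, has potential at most $k$, and either is the end or has a successor of potential greater than $k$. Also, $w_{k+1}$ is the successor of $w_k$ if that successor exists and has potential $k+1$, and is $w_k$ otherwise. Thus $(w_k)$ is a verifiable line whose sink is the end of the path. □

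**Remark 4.2** The reduction computes the responses but not the costs, whose existence comes from (F1). This is unavoidable for hard lines, since an efficient program for $f$ would let the projection method find $x^*$.

## 5 Splitting method and convergence result

We now show that the unpriced directions of followers $2,\dots,m$ are the only source of superpolynomial cost. In this section $f\in\mathcal P(\kappa,D)$, and we assume that

$$\text{the nonzero eigenvalues of each }G_i=A_i^THA_i\text{ lie in }[1/\kappa,\kappa].\tag{5.1}$$

Let $\mathcal W=\prod_i\ker A_i$. Let $P$ and $\Pi$ be the orthogonal projections onto $\mathcal W^\perp$ and $\mathcal W^\perp\cap\ker A$, respectively.

For a profile $x$, strong monotonicity gives a unique $\bar x_i\in x_i+\ker A_i$ such that $\bar f_i=f_i(\bar x_i,x_{-i})$ is orthogonal to $\ker A_i$. To *probe* follower $i$ at $x$, the leader runs the method of multipliers on that follower alone. That is, the leader repeatedly announces $(x,\lambda^j)$, receives $\tilde x_i^j$, and sets

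$$\lambda^0=HAx,\qquad\lambda^{j+1}=\lambda^j-HA_i(\tilde x_i^j-x_i),\qquad\pi^j=A_i^T(\lambda^j-HAx).$$

Lemma 5.1 shows that $(\tilde x_i^j,\pi^{j+1})$ approximates $(\bar x_i,\bar f_i)$.

**Algorithm 5.1** (A splitting method for nonseparable problems)

S0. Choose $\epsilon\in(0,D)$. Set $x^\circ=0$, $r=D$ and $t_*=\lceil2\kappa^2\ln(8\kappa)\rceil$.

S1. Put $p^0=Px^\circ$ and $\eta=r/(112\kappa^5)$. In $\prod_{i\ge2}\ker A_i$, take the ball of radius $2\kappa r$ around the component of $x^\circ$, and choose an $\eta$-net $\mathcal Z$ of this ball of minimum size.

S2. For $t=0,\dots,t_*$, do the following.

- For each $w\in\mathcal Z$, put $x_{-1}=p^t_{-1}+w$. Probe follower $1$ at $(p_1^t,x_{-1})$ to accuracy $\eta$, and let $x_1$ be the projection of the estimate of $\bar x_1$ onto $p_1^t+\ker A_1$. Then probe all followers at $x$ to estimate $\bar x$ and $\bar f$ within $\eta$.
- Let $x^t$ be the candidate with the smallest estimate of $\|\bar x-x\|$, and let $\hat f^t$ be its estimate of $\bar f$. Set $p^{t+1}=\Pi(p^t-\hat f^t/\kappa^2)$.

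S3. Set $x^\circ=x^{t_*}$ and halve $r$. If $r\le\epsilon$, output $x^\circ$. Otherwise go to S1.

**Lemma 5.1** *Under (5.1), a probe determines $\bar x_i$ and $\bar f_i$ within $\eta$ in $O\big(\kappa^3\log(2+\kappa(\|x\|+D)/\eta)\big)$ rounds.*

*Proof* Equation (1.2) gives $\pi^{j+1}=f_i(\tilde x_i^j,x_{-i})$. Since $G_i(\bar x_i-x_i)=0$, we also have

$$\pi^j-\bar f_i=(\pi^{j+1}-\bar f_i)+G_i(\tilde x_i^j-\bar x_i).$$

All three terms lie in the range of $G_i$. On this range, put $|\pi|^2=\pi^TG_i^{+}\pi$, where $G_i^+$ is the pseudoinverse. Strong monotonicity, the Lipschitz bound and (5.1) yield

$$|\pi^j-\bar f_i|^2\ge|\pi^{j+1}-\bar f_i|^2+2\|\tilde x_i^j-\bar x_i\|^2\ge(1+2\kappa^{-3})\,|\pi^{j+1}-\bar f_i|^2 .$$

Moreover, $\|\tilde x_i^j-\bar x_i\|\le\|\pi^{j+1}-\bar f_i\|$ and $\pi^0=0$. Finally, $\|\bar x_i-x_i\|\le\|f_i(x)\|$, so $\|\bar f_i\|\le(1+\kappa)\kappa(\|x\|+2D)$. The claim follows. □

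**Theorem 5.2** *Let $\mathcal X_i=\mathbb R^{n_i}$ and $f\in\mathcal P(\kappa,D)$, and assume (5.1). Algorithm 5.1 outputs a feasible point within $\epsilon$ of $x^*$ after at most*

$$m\,(2\kappa)^{C(1+\nu_2+\dots+\nu_m)}\log^2(2mD/\epsilon)$$

*rounds.*

*Proof* For $p\in\mathcal W^\perp$, let $X(p)$ be the unique point of $p+\mathcal W$ with $f(X(p))\in\mathcal W^\perp$, and put $F(p)=f(X(p))$. For the differences between two arguments,

$$\Delta F^T\Delta p=\Delta F^T\Delta X\ge\|\Delta X\|^2\ge\max\{\|\Delta p\|^2,\ \|\Delta F\|^2/\kappa^2\}.$$

Together with $\|\Delta F\|\le\kappa\|\Delta X\|$, this shows that $X$ is $\kappa$-Lipschitz. It also shows that $p\mapsto\Pi(p-F(p)/\kappa^2)$ is a contraction with factor $1-1/(2\kappa^2)$. Since $f(x^*)$ lies in the range of $A^T$, the fixed point is $p^*=Px^*$, and $X(p^*)=x^*$.

Next let $x\in p+\mathcal W$ and $e=x-X(p)$. Strong monotonicity and the Lipschitz bound, applied on $p+\mathcal W$ and on each $x_i+\ker A_i$, give

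$$\|e\|\le\|(I-P)f(x)\|\le\kappa\|e\|,\qquad\|\bar x-x\|\le\|(I-P)f(x)\|\le\kappa\|\bar x-x\| .$$

Since also $\|\bar f-f(x)\|\le\kappa\|\bar x-x\|$, we obtain

$$\|e\|/\kappa\le\|\bar x-x\|\le\kappa\|e\|,\qquad\|\bar f-F(p)\|\le2\kappa^2\|\bar x-x\| .\tag{5.2}$$

The same argument on $p_1+\ker A_1$ gives $\|\bar x_1-X(p)_1\|\le\kappa\|e_{-1}\|$.

We claim that $x^\circ$ is feasible and $\|x^\circ-x^*\|\le r$ whenever S1 begins. This holds initially. Assume it at the start of a stage, and suppose that $\|p^t-p^*\|\le r$, which is true for $t=0$.

Then $\|X(p^t)-x^\circ\|\le2\kappa r$, so some net point has $\|e_{-1}\|\le\eta$. Its candidate satisfies $\|e\|\le(\kappa+2)\eta\le2\kappa\eta$. By (5.2), the selected candidate therefore satisfies $\|\bar x-x\|\le2\kappa^2\eta+2\eta\le3\kappa^2\eta$. Using (5.2) again,

$$\|x^t-X(p^t)\|\le3\kappa^3\eta\le\frac r4,\qquad\|\hat f^t-F(p^t)\|\le7\kappa^4\eta=\frac r{16\kappa}.$$

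Consequently,

$$\|p^{t+1}-p^*\|\le\Big(1-\frac1{2\kappa^2}\Big)\|p^t-p^*\|+\frac r{16\kappa^3}\le r .$$

Iterating gives $\|p^{t_*}-p^*\|\le r/(4\kappa)$, and hence $\|x^{t_*}-x^*\|\le r/2$. The point $x^{t_*}$ is feasible because it lies in $p^{t_*}+\mathcal W$. This proves the claim and the accuracy of the output.

There are $\lceil\log_2(D/\epsilon)\rceil$ stages. Each uses $(t_*+1)(m+1)|\mathcal Z|$ probes, where $|\mathcal Z|\le(1+448\kappa^6)^{\nu_2+\dots+\nu_m}$. Every probe is made at a point of norm $O(\kappa^2D)$, and accuracy $\eta/\sqrt m$ suffices. Lemma 5.1 now gives the bound. □

**Remark 5.1** If $f$ is separable, then $\bar x=X(Px)$ and $\bar f=F(Px)$. The net can then be dropped, and the number of rounds is polynomial in $m$, $\kappa$ and $\log(D/\epsilon)$ for all nullities.

**Remark 5.2** Fix $m$, put $n=\sum_in_i$, and let $\kappa$ be a sufficiently large fixed power of $n$. Under (5.1), Theorems 4.2 and 5.2 show that accuracy $D/6$ can be reached on all of $\mathcal P(\kappa,D)$ in $2^{(\log n)^{O(1)}}$ rounds if and only if $\nu_2\le(\log n)^{O(1)}$.

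## 6 Conclusion

No correction of the responses (1.2) gives a polynomial method for all nonseparable strongly monotone problems. When two followers have many unpriced directions, the worst-case number of rounds is exponential in a power of the number of those directions, although the condition number is polynomial. Under the assumptions of [15], knowing the response programs does not give a polynomial-time algorithm either. For unconstrained followers and well-scaled penalties, pricing every direction of all followers but one restores a polynomial bound.

Three questions remain. For fixed $m$, the logarithm of the number of rounds is located only between the orders $\nu_2^{1/4}$ and $\nu_2\log\kappa$. Theorem 5.2 is proved only without private constraints, and its leader chooses the announced profile as well as the multiplier. Finally, our hard games are constructed for the purpose, and we have not determined whether the same difficulty occurs in special classes such as traffic equilibria.
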